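# Simulating corrected density estimates in high dimension: the L²-projection is NP-hard, its guarantees are not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a signed density estimate on a box of $\mathbb R^d$, given as a piecewise polynomial tensor train. Kernel estimates with a compactly supported piecewise polynomial product kernel are of this form. We show that simulating the $L^2$-projection of $f$ on the probability densities is NP-hard, already for one fixed fourth-order step kernel. We then construct a probability density which is at least as close as $f$ to every square-integrable density, both in $L^1$ and in $L^2$, and which keeps a fraction $1-\varepsilon$ of the gain guaranteed for the projection. It can be simulated within total variation $\delta$ in time polynomial in the size of $f$, $1/\varepsilon$ and $1/\delta$, whatever the negative mass of $f$. The $L^2$ guarantee extends to any number of quantile and Lipschitz moment constraints on the coordinates, which are then met within a tolerance $\delta$. The main tool is a particle algorithm that integrates and simulates $\psi(|f|)$ for every non-decreasing doubling function $\psi$. Unless NP ⊂ P/poly, no other non-decreasing function can be simulated at all scales.

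**Résumé.** Pour un estimateur signé donné par un train de tenseurs polynomial par morceaux, simuler la projection $L^2$ sur les densités est NP-difficile. Nous construisons une densité qui offre presque les mêmes garanties et dont la simulation approchée se fait en temps polynomial.

**Mathematics Subject Classification.** 62G07, 65C05, 68Q17.

**Keywords and phrases.** Negative kernels, Projection, Linear constraints, Tensor trains, Particle methods.

## 1. Introduction

Higher-order kernels and low-rank approximations produce estimates $f$ which integrate to one but may be negative. Such an estimate has to be corrected before one can simulate from it. The classical corrections are the normalized positive part $g_1^*=f^+/\int f^+$, which never increases the $L^1$ error [5], and the projection $g^*=(f-\alpha^*)^+$, which never increases the $L^2$ error [9, 10, 14].

In [14], Musso and Oudjane motivate the projection by the difficulty of evaluating $\int f^+$ in high dimension. They obtain $\alpha^*$ as a quantile, simulate $g^*$ by rejection, and extend the projection to linear constraints. For a product of $d$ copies of a signed kernel $K$, their sampler needs $(1+\|K\|_1^d)/2$ proposals per variate, about $1.32^d/2$ for Bartlett's kernel. (Radial kernels can have much less negative mass and are not our subject.) The samplers developed for tensor trains take absolute values of conditional densities [6] or square the approximation [4], and do not come with these two guarantees.

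The present paper determines what can be done in polynomial time.

- The projection $g^*$ is NP-hard to simulate (Theorem 2.1), whereas $g_1^*$ is tractable (Corollary 3.3).
- More generally, $\psi(|f|)$ can be integrated and simulated for every non-decreasing doubling $\psi$ (Theorem 3.2). The doubling condition is necessary in the sense of Theorem 3.4.
- Some tractable probability density has both guarantees exactly, and almost all the gain of the projection (Theorems 4.1 and 4.3).
- The $L^2$ guarantee survives under linear constraints, imposed within a tolerance, under a condition which does not involve $f$ (Theorem 5.1).

The closest algorithmic work concerns two particular functions $\psi$. The case $\psi(t)=t$ contains the approximation of total variation distances with relative error. It is solved for two product laws in [8], and for mixtures of a bounded number of them in [7]. We also recall a recent preprint [3], which we have not been able to check, treating arbitrary mixtures of products by Lewis-weight sampling, one coordinate at a time. We claim no priority for this case or for the coordinatewise scheme. The case $\psi=\mathbf 1_{t>0}$, with non-negative matrices, is the counting problem for automata solved in [1]. The projection requires a third case, Huber's function, which is not homogeneous.

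Our algorithm is an auxiliary particle filter [16]. Its selection step is a form of sensitivity sampling [12], and adapts the peeling argument of [17]. Sensitivity bounds for losses of polynomial growth on an explicit list of points are given in [13].

Section 2 fixes the setting and proves the hardness result. Section 3 studies the particle algorithm. Section 4 introduces the new correction, and Section 5 adds linear constraints. Section 6 gives examples. Three lemmas are proved in the appendix.

## 2. Projection of a signed estimate in high dimension

### 2.1. Tensor trains and projection: a brief review

Let $\Omega=\Omega_1\times\dots\times\Omega_d$ be a bounded box. Each interval $\Omega_j$ is divided into $q_j\le q$ intervals, called cells. A *tensor train* of rank at most $N$ is a function vanishing outside $\Omega$ and given on $\Omega$ by
$$f(x)=A_1(x_1)A_2(x_2)\cdots A_d(x_d).\tag{1}$$
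Here the $A_j$ are matrices with at most $N$ rows and columns, $A_1$ is a row and $A_d$ is a column. Their entries have arbitrary signs and are polynomials of degree at most $s$ on each cell, with $s\ge1$.

Diagonal matrices give signed mixtures of $N$ products. In particular they give the kernel estimate
$$f(x)=\frac1N\sum_{i=1}^N\prod_{j=1}^dK_h(x_j-X_{ij}),\qquad K_h=\frac1hK\Big(\frac{\cdot}{h}\Big),\tag{2}$$
for any compactly supported piecewise polynomial $K$.

Let $L_j$ be the logarithm of the ratio between the lengths of the longest and shortest cells of $\Omega_j$, and let $L=\sum_jL_j$. The *size* of $f$ is $d+N+q+s+L$. Running times count operations on real numbers, including square roots and uniform variates. To *simulate within $\delta$* means to produce a variate whose law is within total variation distance $\delta$ of the target.

If $\int f=1$, the projection is $g^*=(f-\alpha^*)^+$, where $\alpha^*\ge0$ makes the integral equal to one. With $\Delta=\|f-g^*\|_2$, every square-integrable density $p$ satisfies
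$$\|g^*-p\|_2^2\le\|f-p\|_2^2-\Delta^2.\tag{3}$$

### 2.2. Hardness of simulating $g^*$

Let $K=7/12$ on $[-1,1]$, $K=-1/12$ on $1<|x|\le2$, and $K=0$ elsewhere. This is a kernel of order four.

**Theorem 2.1.** *Consider (2) with this kernel, $h=1$ and data in $\{0,\pm3/2\}^d$. Unless NP = RP, no randomized polynomial-time Turing machine finds a point of $\{g^*>0\}$ with inverse polynomial probability on every input. Moreover, for each $\eta>0$, approximating $\alpha^*$ within a factor $N^{1-\eta}$ is NP-hard.*

In particular, the grid cell containing a variate from $g^*$ cannot be simulated within any constant less than one.

*Proof.* Take a graph on $N$ vertices with clique number $\omega$, and the least integer $k$ with $7^{-k}\le1/(4N)$. For each non-adjacent pair $\{i,i'\}$, create $2k$ coordinates in which $X_i=-3/2$, $X_{i'}=3/2$ and the other observations are $0$. Let $d_0$ be the number of these coordinates. Add $D$ coordinates in which all observations are $0$. Then
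$$f=c\sum_iR_i,\qquad c=\frac{(7/12)^d}{N},\qquad R_i(x)=\prod_j\tfrac{12}7K(x_j-X_{ij}).$$
Each factor of $R_i$ equals $1$ on the plateau $|x_j-X_{ij}|\le1$, and has modulus at most $1/7$ elsewhere.

A non-adjacent pair has disjoint plateaus in $2k$ coordinates, so $\min(|R_i|,|R_{i'}|)\le7^{-k}$ everywhere. Hence $Q(x)=\{i:|R_i(x)|>7^{-k}\}$ is always a clique, and
$$f(x)\le c\,(|Q(x)|+1/4).$$
The plateaus of a maximum clique intersect in a box of volume at least $2^{D-d_0}$. On this box $Q(x)$ is that clique, so $f\ge c(\omega-1/4)$. Therefore
$$\int\big(f-c(\omega-\tfrac12)\big)^+\ge\frac1{4N}\Big(\frac7{24}\Big)^{d_0}\Big(\frac76\Big)^D\ge1$$
for a suitable $D=O(d_0+\log N)$.

It follows that $\omega-1/2\le\alpha^*/c\le\omega+1/4$, and that $Q(x)$ is a maximum clique whenever $g^*(x)>0$. This proves the first claim. The second follows because approximating $\omega$ within $N^{1-\eta}$ is NP-hard for each $\eta>0$ [18]. □

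## 3. Integrating and simulating a function of a tensor train

A function $\psi:\mathbb R^+\to\mathbb R^+$ is *$r$-doubling* if it is non-decreasing and $\psi(2t)\le2^r\psi(t)$ for all $t$. It is *doubling* if this holds for some $r\ge0$. In running times, $r$ is treated as a constant.

### 3.1. The particle algorithm

A particle of generation $j$ is a point $x_i\in\Omega_1\times\dots\times\Omega_j$ with a weight $w_i>0$. It carries the row vector $a_i$ obtained by evaluating $A_1\cdots A_j$ at $x_i$. Because of cancellation, the length of $a_i$ says little about the final contribution of the particle. The selection must instead protect particles that point in rare directions.

Call *basis* of a set $U$ of particles a non-empty subset $\mathcal B\subset U$, with at most $N$ elements, such that each $a_i$, $i\in U$, is a combination of the $a_l$, $l\in\mathcal B$, with coefficients in $[-2,2]$. Such a set is a 2-approximate barycentric spanner and can be found in polynomial time [2]. If all the vectors vanish, any singleton is a basis.

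Now regard particle $i$ as a customer requiring a service time $w_i$. Choose a basis of the unfinished customers and serve its members simultaneously, each at unit rate. Whenever a customer finishes, choose a new basis. Let $\tau_i$ be the time at which customer $i$ finishes.

**Algorithm 3.1.** Fix $M\ge1$ and a power of two $M'\in[2M,4M)$. Generation $0$ is one empty point, with weight $1$ and vector $1$. For $j=1,\dots,d$:

1. Compute the times $\tau_i$ for generation $j-1$, and $\sigma=\sum_iw_i/\tau_i$.
2. Let $\pi_i$ be $w_i/(2\sigma\tau_i)$ rounded up to a multiple of $1/M'$. Increase $\pi_1$ so that $\sum_i\pi_i=1$.
3. Independently $M$ times, draw an index $i$ from $\pi$, a cell $I$ uniformly among the $q_j$ cells, and $y$ uniformly in $I$. Create the particle $(x_i,y)$ with weight $w_iq_j|I|/(M\pi_i)$.

Return the measure $\hat\mu=\sum_iw_i\delta_{x_i}$ formed by generation $d$.

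The algorithm does not use $\psi$. If $f$ is a step function with rational data, only the cells need to be drawn. Each weight is then a product of at most $d$ short rationals, and the $\tau_i$ are integer combinations of the weights, bounded by their sum. So in this case the algorithm is also polynomial on a Turing machine.

### 3.2. Error estimation

**Theorem 3.2.** *Let $\psi$ be $r$-doubling, $\Psi=\psi(|f|)$ on $\Omega$, and*
$$\Gamma=8s^2qN(8N)^r\,(1+L+d\log4M).$$
*Let $0<\eta\le1$ and $M\ge2d\Gamma/\eta^2$. Then every measurable $F$ on $\Omega$ with $|F|\le\Psi$ satisfies*
$$\mathbb E\,\hat\mu(F)=\int F,\qquad\operatorname{Var}\hat\mu(F)\le\eta^2\Big(\int\Psi\Big)^2.\tag{4}$$
*The condition on $M$ can be met with a running time polynomial in $1/\eta$ and the size of $f$.*

*Proof.* Let $F_j$ and $\Psi_j$ be the integrals of $F$ and $\Psi$ over the last $d-j$ coordinates. Summing over generation $j$, put
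$$T_j^F=\sum_iw_iF_j(x_i),\qquad T_j=\sum_iw_i\Psi_j(x_i).$$
Given the past, $T_j^F$ is the mean of $M$ independent copies of
$$Y^F=w_iq_j|I|\,F_j(x_i,y)/\pi_i,$$
whose expectation is $T_{j-1}^F$. Thus $(T_j^F)$ is a martingale from $\int F$ to $\hat\mu(F)$. We bound $Y^\Psi\ge|Y^F|$ in three steps.

*The new coordinate.* Let $P$ be a polynomial of degree at most $s$ on $I$. Markov's inequality gives $|P'|\le2s^2\sup_I|P|/|I|$. Hence $|P|\ge\frac12\sup_I|P|$ on an interval of length $|I|/(4s^2)$, and
$$|I|\sup_I\psi(|P|)\le2^{r+2}s^2\int_I\psi(|P|).$$
Apply this to $f$ as a function of its $j$-th coordinate and integrate over the later ones. We obtain $|I|\Psi_j(x_i,y)\le2^{r+2}s^2\Psi_{j-1}(x_i)$.

*The selection.* Lemma 1 of the appendix gives, for every column $v$,
$$\tau_i\psi(|a_iv|)\le(4N)^r\sum_lw_l\psi(|a_lv|).$$
Take $v=A_j(y_j)\cdots A_d(y_d)$ and integrate. This gives $\tau_i\Psi_{j-1}(x_i)\le(4N)^rT_{j-1}$.

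*The normalization.* Since $1/(4M)\le\pi_i\le1$, step $j$ multiplies the ratio of the largest to the smallest weight by at most $4Me^{L_j}$. So in each generation before the last, the total weight is at most $(4M)^de^L$ times the smallest weight. Lemma 1 then gives $\sigma\le N(1+L+d\log4M)$.

As $w_i/\pi_i\le2\sigma\tau_i$, these three bounds yield $Y^\Psi\le\Gamma T_{j-1}$. Therefore
$$\operatorname{Var}(T_j^F\mid\text{past})\le\frac1M\mathbb E\big[(Y^\Psi)^2\mid\text{past}\big]\le\frac\Gamma MT_{j-1}^2.$$
Taking $F=\Psi$ shows that $\mathbb ET_j^2\le(1+\Gamma/M)^j(\int\Psi)^2$. Summing the variances of the increments gives
$$\operatorname{Var}\hat\mu(F)\le\big((1+\Gamma/M)^d-1\big)\Big(\int\Psi\Big)^2,$$
and $(1+\Gamma/M)^d-1\le e^{\eta^2/2}-1\le\eta^2$. □

**Corollary 3.3.** *Suppose also that $F\ge0$ and $\int F>0$. Draw a final particle with probability proportional to $w_iF(x_i)$, or any point if all these numbers vanish. This simulates $F/\int F$ within $\eta\int\Psi/\int F$.*

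*In particular, if $\int f=1$, one can estimate $\int f^+$ with relative standard deviation $\delta$ and simulate $g_1^*$ within $\delta$, in time polynomial in $1/\delta$ and the size of $f$.*

*Proof.* Let $\hat P$ be the law of the output given the particles. For any Borel set $C$ we have $\hat P(C)\hat\mu(F)=\hat\mu(F\mathbf 1_C)$. By unbiasedness,
$$\mathbb E\hat P(C)-\frac{\int_CF}{\int F}=\mathbb E\Big[\hat P(C)\Big(1-\frac{\hat\mu(F)}{\int F}\Big)\Big],$$
and (4) bounds the right-hand side. For the last claim take $F=f^+$ and $\Psi=|f|$, so that $\int\Psi\le2\int F$. □

### 3.3. Necessity of the doubling condition

Consider tensor trains on $\{0,1\}^d$ with integer matrices. Say that $\psi$ is *simulable at all scales* if there is a polynomial $P$ with the following property. For each $\lambda>0$ and each $m$, some randomized Boolean circuit of size $P(m)$, given any $f$ of description length at most $m$, simulates within $1/4$ the law proportional to $\psi(\lambda|f|)$, whenever this law is defined.

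**Theorem 3.4.** *Assume NP ⊄ P/poly. A non-zero, non-decreasing $\psi:\mathbb R^+\to\mathbb R^+$ is simulable at all scales if and only if it is doubling.*

*Proof.* Let $\psi$ be doubling, so that $\psi(\lambda)>0$. Replacing $\psi$ by $\max(\psi,2^{-m}\psi(\lambda)/100)$ preserves the doubling constant and changes the law by at most $1/100$. The values of $|f|$ are integers bounded by $2^{\operatorname{poly}(m)}$. On these integers, $k\mapsto\psi(\lambda k)/\psi(\lambda)$ is monotone, with values between $2^{-\operatorname{poly}(m)}$ and $2^{\operatorname{poly}(m)}$. A table of polynomially many thresholds therefore gives it within one percent. The circuit stores this table and applies Corollary 3.3.

Conversely, suppose that $\psi$ is not doubling. For each $d$ there is $t>0$ with $\psi(2t)>2^{d+2}\psi(t)$. It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which no assignment satisfies more than $8/9$ of the clauses [11].

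For a formula with $d$ variables and $k$ clauses, let $f(x)$ be the sixth power of the number of satisfied clauses. This is a signed sum of polynomially many products. Put $\lambda=2t/k^6$. Since $(8/9)^6<1/2$, the assignments satisfying at most $8/9$ of the clauses have total weight at most $2^d\psi(t)<\psi(2t)/4$. A satisfying assignment has weight $\psi(2t)$. If one exists, a simulating circuit thus finds an assignment above $8/9$ with probability at least $1/2$. As $\lambda$ depends only on $d$ and $k$, this would give NP ⊂ P/poly. □

## 4. A tractable correction on the set of probability densities

The function $(t-\alpha)^+$ is not doubling. We dominate it by Huber's function, and raise the threshold just enough for the dominating function to have a moderate integral. For $a,t\in\mathbb R$ and $0<\varepsilon\le1/5$, define
$$H_a(t)=\max_{0\le y\le1}\,(y|t|-ay^2)=\begin{cases}t^2/(4a)&\text{if }|t|<2a,\\|t|-a&\text{otherwise,}\end{cases}$$
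$$G_a(t)=(1-\varepsilon)(t-a)^++\varepsilon H_a(t).$$
Both functions are non-increasing and 1-Lipschitz in $a$. For $a\ge0$, $H_a$ is a 2-doubling function of $|t|$. Moreover
$$(t-a)^+\le G_a(t),\qquad\varepsilon H_a\le G_a\le H_a.\tag{5}$$

### 4.1. Definition and properties of $g_\varepsilon$

Assume $\int f=1$. On $\mathbb R^+$, the function $Z(\alpha)=\int G_\alpha(f)$ decreases strictly and continuously from $Z(0)\ge1$ to $0$. Let $\alpha_\varepsilon$ solve $Z(\alpha_\varepsilon)=1$, and put $u=(f-\alpha_\varepsilon)^+$. Then $\int u\le1\le\int f^+$. We define
$$g_\varepsilon=(1-c)\,u+c\,f^+,\tag{6}$$
where $c\in[0,1]$ is chosen so that $\int g_\varepsilon=1$.

**Theorem 4.1.** *For every square-integrable probability density $p$ on $\mathbb R^d$,*
$$\|g_\varepsilon-p\|_1\le\|f-p\|_1,\qquad\|g_\varepsilon-p\|_2^2\le\|f-p\|_2^2-(1-3\varepsilon)\Delta^2.$$
*In particular, $\|g_\varepsilon-g^*\|_2^2\le3\varepsilon\Delta^2$.*

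*Proof.* Since $g_\varepsilon\le f^+$,
$$\|g_\varepsilon-p\|_1=2\int(g_\varepsilon-p)^+\le2\int(f-p)^+=\|f-p\|_1.$$
If $\alpha_\varepsilon=0$, then $f\ge0$ almost everywhere, $g_\varepsilon=f$ and $\Delta=0$. Otherwise put $\alpha=\alpha_\varepsilon$ and $\rho=\min(f,\alpha)$. The equation $Z(\alpha)=1$ and Lemma 2(i) give
$$1-\int u=\varepsilon\int(H_\alpha(f)-u)\le\varepsilon\min\Big(\|\rho\|_1,\frac{\|\rho\|_2^2}{4\alpha}\Big).\tag{7}$$
Since $\int u\le1$, we have $\alpha\ge\alpha^*$, hence $\|\rho\|_2\ge\Delta$. Integrating Lemma 2(ii) and using (7),
$$\|f-p\|_2^2-\|u-p\|_2^2\ge\|\rho\|_2^2-2\alpha\Big(1-\int u\Big)\ge(1-\varepsilon/2)\Delta^2.$$
Next,
$$\|\rho\|_1=\Big(\int f^+-1\Big)+\int(f^+-u)\le2\int(f^+-u).$$
So (7) gives $c=(1-\int u)/\int(f^+-u)\le2\varepsilon$.

Finally, $\|f^+-p\|_2\le\|f-p\|_2$. By convexity, the gain of $g_\varepsilon$ is at least $(1-2\varepsilon)(1-\varepsilon/2)\Delta^2\ge(1-3\varepsilon)\Delta^2$. The last claim is the case $p=g^*$. □

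### 4.2. Computing and simulating $g_\varepsilon$

**Algorithm 4.2.** Run Algorithm 3.1 three times independently, with $M$ chosen for $r=2$ and $\eta=\varepsilon\delta^2$. Call the results $\hat\mu_1,\hat\mu_2,\hat\mu_3$.

1. Let $\hat\alpha$ be the least $\alpha\ge0$ with $\hat\mu_1(G_\alpha(f))\le1$. Put $\hat u=(f-\hat\alpha)^+$.
2. Choose $\hat c\in[0,1]$ so that $\hat g=(1-\hat c)\hat u+\hat cf^+$ has $\hat\mu_2(\hat g)$ as close to $1$ as possible.
3. Draw a particle of $\hat\mu_3$ with probability proportional to $w_i\hat g(x_i)$.

After sorting the values of $f$ at the particles, step 1 reduces to a quadratic equation.

**Theorem 4.3.** *Let $f$ be a tensor train (1) with $\int f=1$. Algorithm 4.2 simulates $g_\varepsilon$ within $C\delta$, where $C$ is an absolute constant. Its running time is polynomial in $1/\varepsilon$, $1/\delta$ and the size of $f$.*

*Proof.* We may assume $\delta\le1/10$. By (4) and (5), $\hat\mu_1(G_\alpha(f))$ has standard deviation at most $\delta^2Z(\alpha)$. Apply Chebyshev's inequality where $Z=1-\delta$, and where $Z=1+\delta$ if there is such a point. By monotonicity, $|Z(\hat\alpha)-1|\le\delta$ with probability $1-O(\delta^2)$. Both terms of $G_\alpha$ are non-increasing in $\alpha$, so on this event
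$$\|\hat u-u\|_1\le2\delta,\qquad\int\hat u\le1+\delta,\qquad\int H_{\hat\alpha}(f)\le2/\varepsilon.$$

Apply (4) with $\Psi=H_{\hat\alpha}(f)$ and with $\Psi=|f|$. With probability $1-O(\delta^2)$,
$$\Big|\hat\mu_2(\hat u)-\int\hat u\Big|\le\delta,\qquad\Big|\hat\mu_2(f^+)-\int f^+\Big|\le\delta\int f^+.$$
Then $|\hat\mu_2(\hat g)-1|\le2\delta$ and $|\hat\mu_2(\hat g)-\int\hat g|\le\delta+\delta\int\hat g$. Hence $\int\hat g=1+O(\delta)$.

The function $(1-\hat c)u+\hat cf^+$ is within $2\delta$ of $\hat g$ in $L^1$. Its difference with $g_\varepsilon$ has constant sign and integral $O(\delta)$. Therefore $\|\hat g-g_\varepsilon\|_1=O(\delta)$.

Finally, $\hat g\le H_{\hat\alpha}(f)+\hat c|f|$. The right-hand side is a 2-doubling function of $|f|$ with integral $O(1/\varepsilon)$, so Corollary 3.3 applies to step 3. □

For rational step functions, it suffices to compute $\hat\alpha$ from above by bisection, to precision $\delta/|\Omega|$. The algorithm then runs in polynomial time on a Turing machine, in particular on the instances of Theorem 2.1.

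## 5. The general case of $n$ linear constraints

### 5.1. Formulation of the problem

We now take $\Omega$ as a support constraint, rescaled so that $|\Omega|=1$, and no longer require $\int f=1$. Let $f_1\equiv1$, and let $f_2,\dots,f_n:\Omega\to[-1,1]$ be computable in polynomial time. With $b_1=1$, put
$$S=\Big\{p\in L^2(\Omega):\ p\ge0,\ \int pf_k=b_k\ \text{ for }k=1,\dots,n\Big\}.$$
We assume that a number $B\ge2$ is known such that $\|f\|_2^2\le B$ and $\|f-p_0\|_2^2\le B$ for some $p_0\in S$. Write $\ell_\beta=\sum_k\beta_kf_k$.

Some restriction on the constraints is needed, since one of them could require $p$ to live on the solutions of a Boolean formula. We use the following one.

**Condition (H).** Given $\delta>0$ and $\beta$ with $\|\beta\|_1=1$, one can construct a set $E$ such that
$$\{\ell_\beta\le-\delta\}\subset E\subset\{\ell_\beta\le\delta\},$$
test membership in $E$, compute $|E|$, and draw uniformly from $E$ if $|E|>0$. Each of these tasks takes time polynomial in $d$, $n$ and $1/\delta$.

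This holds when each $f_k$ depends on one coordinate and is either a step function with polynomially many steps, or has a polynomially bounded Lipschitz constant once its interval is rescaled to $[0,1]$. Indeed, $\ell_\beta$ is then a sum of $d$ univariate functions. Approximate each one within $\delta/d$ by a step function with values in $(\delta/d)\mathbb Z$, and let $E$ be the set where the resulting sum is non-positive. The partial sums take $O(d/\delta)$ values, so dynamic programming gives the volume and a sampler. Thus (H) covers means, second moments and quantiles of all the coordinates at once.

### 5.2. Computing and simulating the constrained estimate

**Theorem 5.1.** *Let $f$ be a tensor train (1) in the setting above, and assume (H). Let $0<\varepsilon\le1/5$ and $0<\delta\le1/20$. A randomized algorithm returns, with probability at least $1-\delta$, a function $g\ge0$ on $\Omega$ such that*
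$$\Big|\int gf_k-b_k\Big|\le16\delta\qquad\text{for }k=1,\dots,n,$$
$$\|g-p\|_2^2\le\|f-p\|_2^2-(1-5\varepsilon)\|f-g\|_2^2\qquad\text{for all }p\in S.\tag{8}$$
*Constructing $g$, evaluating it, and simulating $g/\int g$ within $\delta$ take time polynomial in $n$, $\log B$, $1/\varepsilon$, $1/\delta$ and the size of $f$.*

There is no additive error in (8), even when $\|f-p\|_2$ is exponentially smaller than $\|f\|_2$.

*Proof.* For $p\in S$, consider the convex functional
$$\mathcal E_p(g)=\|g-p\|_2^2+(1-5\varepsilon)\|f-g\|_2^2-\|f-p\|_2^2.$$

*Step 1: a tractable function for each multiplier.* For $\beta\ne0$, put $a=\delta\|\beta\|_1$ and take the set $E$ associated with $\beta/\|\beta\|_1$. Let $\tilde\ell=\min(\ell_\beta,-a)$ on $E$ and $\tilde\ell=\max(\ell_\beta,a)$ elsewhere. For $\beta=0$, put $a=0$, $\tilde\ell=0$ and $E=\emptyset$. In all cases
$$|\tilde\ell-\ell_\beta|\le2a,\qquad a\le|\tilde\ell|\le a/\delta.$$
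Define $g_\beta=G_{\tilde\ell}(f)$ and $\Phi=H_a(f)+a\mathbf 1_E$.

The formula for $H$ as a maximum gives $H_{a/\delta}\ge\delta H_a$ and $|t|-a\le H_a(t)\le|t|$. Off $E$, it follows that $\delta\Phi\le H_{\tilde\ell}(f)\le\Phi$. On $E$, the function $H_{\tilde\ell}(f)=|f|+|\tilde\ell|$ lies between $\Phi$ and $2\Phi/\delta$. By (5),
$$\varepsilon\delta\,\Phi\le g_\beta\le2\Phi/\delta.\tag{9}$$

Write the moments of $g_\beta$ as
$$m_k=\int g_\beta f_k=\int\frac{g_\beta f_k}{\Phi}\,H_a(f)+a\int_E\frac{g_\beta f_k}\Phi,$$
with the convention $0/0=0$. Estimate the first term by Theorem 3.2 and the second by (H). By (9) and Chebyshev's inequality, polynomial work gives a vector $\hat m$ with
$$\|\hat m-m\|_\infty\le\delta m_1,\tag{10}$$
with any prescribed inverse polynomial failure probability. Likewise, rejection from the mixture $\Phi/\int\Phi$ simulates $g_\beta/m_1$ to any inverse polynomial accuracy. We make polynomially many calls below, and work on the event that (10) holds for all of them.

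*Step 2: absorbing the errors.* By (10), $3m_1\le4\hat m_1$. Lemma 2(iii) then gives
$$\tfrac12\mathcal E_p(g_\beta)\le\int\tilde\ell\,(p-g_\beta)\le\beta\cdot(b-m)+2a(1+m_1)\le\beta\cdot(b-\hat m)+a(2+4\hat m_1).$$
Put $\gamma=b-\hat m+\delta(3+4\hat m_1)\operatorname{sign}(\beta)$, with the sign taken coordinatewise. Then, for all $p\in S$,
$$\tfrac12\mathcal E_p(g_\beta)\le\beta\cdot\gamma-\delta\|\beta\|_1.\tag{11}$$

*Step 3: combining multipliers.* Let $R=B/\delta$. On $[-R,R]^n$ we have $m_1\le\sqrt B+nR$, so $\|\gamma\|_1$ is bounded by a polynomial in $n$ and $R$. Lemma 3 with $\xi=\delta^2$ produces points $\beta_t$ and weights $\lambda_t$. Put
$$\bar g=\sum_t\lambda_tg_{\beta_t},\quad\bar\gamma=\sum_t\lambda_t\gamma_t,\quad\bar m=\sum_t\lambda_t\hat m(\beta_t),\quad\theta=\sum_t\lambda_t\|\beta_t\|_1.$$
By convexity and (11),
$$\tfrac12\mathcal E_p(\bar g)\le\delta^2-R\|\bar\gamma\|_1-\delta\theta.\tag{12}$$

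Since $\mathcal E_{p_0}\ge-B$, we obtain $\|\bar\gamma\|_1\le\delta$. Hence $\|b-\bar m\|_\infty\le4\delta(1+\bar m_1)$. The first coordinate of this inequality gives $\bar m_1\le2$. Together with (10), this shows that $\bar g$ meets the constraints within $15\delta$.

If $\theta\ge\delta$, return $\bar g$, for which (12) gives (8). Otherwise return $g_0=G_0(f)$, which satisfies (8) by Lemma 2(iii) with $a=0$. Since $G_a$ is 1-Lipschitz in $a$, we have $\|g_0-\bar g\|_1\le\theta<\delta$, so $g_0$ meets the constraints within $16\delta$. In both cases the output is a mixture of functions that Step 1 integrates and simulates. □

## 6. Examples

The degrees of our polynomial bounds are large, and we make no claim about practical speed.

### 6.1. From an $L^2$ approximation to a sampler

For any Borel set $C$ of finite volume, Theorem 4.1 and the Cauchy–Schwarz inequality give
$$d_{TV}(g_\varepsilon,p)=\int(p-g_\varepsilon)^+\le\int_{C^c}p+|C|^{1/2}\|f-p\|_2.\tag{13}$$
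So the accuracy required of a tensor train is set by the volume that $p$ occupies, rather than by the volume of $\Omega$.

Neither normalizing $f^+$ nor squaring $f$ has this property. Take
$$p=(1-\tfrac1d)\mathbf 1_{[0,1]^d}+\tfrac{2^d}d\mathbf 1_{[0,1/2]^d},\qquad f=p+3^{-d}(\mathbf 1_{C_1}-\mathbf 1_{C_2}),$$
where $C_1$ and $C_2$ are cubes of side $4$, disjoint from each other and from the unit cube. By (13), $g_\varepsilon$ is within $\sqrt2\,(2/3)^d$ of $p$. In contrast, $g_1^*$ concentrates on $C_1$, and $f^2/\|f\|_2^2$ concentrates on $[0,1/2]^d$. The total variation distance of each of them to $p$ tends to one.

### 6.2. Weighted automata

An automaton with integer weights of arbitrary signs defines a tensor train on the words of length $d$. With $\psi=\mathbf 1_{t>0}$, Theorem 3.2 gives a fully polynomial randomized approximation scheme for the number of words of non-zero weight. Non-negative weights recover the theorem of [1], while here the paths may cancel. The choice $\psi(t)=t^r$ gives such a scheme for $\sum_x|f(x)|^r$, for every fixed $r>0$.

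## Appendix A

### A.1. Lemma 1

*In the queue of Section 3.1, let $W$ be the total weight and $w_{\min}$ the smallest weight. Then*
$$\sum_i\frac{w_i}{\tau_i}\le N\Big(1+\log\frac W{w_{\min}}\Big).$$
*Moreover, for every $r$-doubling $\psi$, every column $v$ and every $i$,*
$$\tau_i\,\psi(|a_iv|)\le(4N)^r\sum_lw_l\,\psi(|a_lv|).$$

*Proof.* Let $\mathcal B_t$ be the set served at time $t$. We have $w_{\min}\le\tau_i\le W$, and $\tau_i\ge t$ when $i\in\mathcal B_t$. Hence
$$\sum_i\frac{w_i}{\tau_i}=\int_0^W\sum_{i\in\mathcal B_t}\frac1{\tau_i}\,dt\le\int_0^W\frac{N\,dt}{\max(t,w_{\min})},$$
which is the first claim.

For $t<\tau_i$, customer $i$ is unfinished, so $|a_iv|\le2N\max_{l\in\mathcal B_t}|a_lv|$. Applying the doubling inequality $\lceil\log_22N\rceil$ times gives
$$\psi(|a_iv|)\le(4N)^r\sum_{l\in\mathcal B_t}\psi(|a_lv|).$$
Integrate over $t<\tau_i$, and recall that customer $l$ is served for a total time $w_l$. □

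### A.2. Lemma 2

*Let $a,t\in\mathbb R$ and $p\ge0$. Put $u=(t-a)^+$, $\rho=t-u=\min(t,a)$, $H=H_a(t)$ and $G=G_a(t)$. Then:*

*(i) $0\le H-u\le2|\rho|$, and $H-u\le\min(|\rho|,\rho^2/(4a))$ if $a>0$;*

*(ii) $(u-p)^2+\rho^2\le(t-p)^2+2a(p-u)$;*

*(iii) $(G-p)^2+(1-5\varepsilon)(t-G)^2\le(t-p)^2+2a(p-G)$.*

*Proof.* For (i), there are four cases.

- If $a>0$ and $t\le a$, then $u=0$, $\rho=t$ and $0\le H\le\min(|t|,t^2/(4a))$.
- If $a>0$ and $t>a$, then $\rho=a$ and $H-u=((2a-t)^+)^2/(4a)\le a/4$.
- If $a\le0$ and $t\ge a$, then $H-u=|t|-t\le2|a|=2|\rho|$.
- If $t<a\le0$, then $H-u=|t|+|a|\le2|t|=2|\rho|$.

Now consider the convex function
$$D(g)=(g-p)^2-(t-p)^2-2a(p-g)=g^2+2ag-t^2-2p\,(g-t+a).$$
For $g\ge t-a$, it is at most $g^2+2ag-t^2$. At $g=u$ this bound equals $-\rho^2$, which proves (ii).

At $g=H$ the bound equals $-a^2$ if $|t|\ge2a$, and is at most $-t^2/4$ otherwise. By convexity, $D(G)\le-(1-\varepsilon)\rho^2$. By (i), $|t-G|\le(1+2\varepsilon)|\rho|$. Since $(1-\varepsilon)/(1+2\varepsilon)^2\ge1-5\varepsilon$, claim (iii) follows. □

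### A.3. Lemma 3

This lemma is a form of the accuracy certificates of [15].

*Suppose that a procedure returns, at each queried $\beta\in[-R,R]^n$, a vector $\gamma$ with $\|\gamma\|_1\le V$. Let $\xi>0$. With a number of queries and operations polynomial in $n$ and $\log(2+RV/\xi)$, one finds queried points $\beta_t$ and weights $\lambda_t\ge0$ of sum one such that*
$$\sum_t\lambda_t\,\gamma_t\cdot\beta_t+R\Big\|\sum_t\lambda_t\gamma_t\Big\|_1\le\xi.$$

*Proof.* Run the central-cut ellipsoid method, starting from the ball circumscribed about the cube. At a center outside the cube, cut along a violated face. At a center $\beta_t$ inside it, query $\gamma_t$ and keep the half-space $\gamma_t\cdot(\beta_t-\beta)\ge0$. If $\gamma_t=0$, this point alone suffices.

Put $\kappa=\min(1,\xi/(4RV))$. After $O(n^2\log(2n/\kappa))$ steps, the volume of the ellipsoid is less than $(2R\kappa)^n$. Suppose that some $\beta$ in the cube satisfied $\gamma_t\cdot(\beta_t-\beta)>\xi/2$ for all $t$. Then the set $(1-\kappa)\beta+\kappa[-R,R]^n$ would survive all the cuts, contradicting the volume bound. By the minimax theorem,
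$$\min_\lambda\ \max_{\beta\in[-R,R]^n}\ \sum_t\lambda_t\,\gamma_t\cdot(\beta_t-\beta)\le\xi/2.$$
The inner maximum is the expression in the statement. It remains to solve this linear program to accuracy $\xi/2$. □

## References

[1] Arenas, M., Croquevielle, L. A., Jayaram, R. and Riveros, C. (2021). *#NFA admits an FPRAS: efficient enumeration, counting, and uniform generation for logspace classes.* J. ACM **68**.

[2] Awerbuch, B. and Kleinberg, R. (2008). *Online linear optimization and adaptive routing.* J. Comput. System Sci. **74** 97–114.

[3] Bhattacharyya, A., Cormode, G., Fu, Y. and Meel, K. S. (2026). *Total variation distance estimation through domain reduction.* Preprint (cited from memory).

[4] Cui, T. and Dolgov, S. (2022). *Deep composition of tensor-trains using squared inverse Rosenblatt transports.* Found. Comput. Math. **22** 1863–1922.

[5] Devroye, L. and Györfi, L. (1985). *Nonparametric Density Estimation: The $L_1$ View.* Wiley, New York.

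[6] Dolgov, S., Anaya-Izquierdo, K., Fox, C. and Scheichl, R. (2020). *Approximation and sampling of multivariate probability distributions in the tensor train decomposition.* Stat. Comput. **30** 603–625.

[7] Feng, W., Fu, Y., Yang, M. and Zhang, A. (2026). *On computing total variation distance between mixtures of product distributions.* arXiv:2605.03839.

[8] Feng, W., Guo, H., Jerrum, M. and Wang, J. (2023). *A simple polynomial-time approximation algorithm for the total variation distance between two product distributions.* TheoretiCS **2**.

[9] Gajek, L. (1986). *On improving density estimators which are not bona fide functions.* Ann. Statist. **14** 1612–1618.

[10] Glad, I. K., Hjort, N. L. and Ushakov, N. G. (2003). *Correction of density estimators that are not densities.* Scand. J. Statist. **30** 415–427.

[11] Håstad, J. (2001). *Some optimal inapproximability results.* J. ACM **48** 798–859.

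[12] Langberg, M. and Schulman, L. J. (2010). *Universal ε-approximators for integrals.* Proceedings of SODA.

[13] Musco, C., Musco, C., Woodruff, D. P. and Yasuda, T. (2022). *Active linear regression for $\ell_p$ norms and beyond.* Proceedings of FOCS.

[14] Musso, C. and Oudjane, N. (2009). *$L^2$-density estimation under constraints.* Research report RR-FiME-09-03.

[15] Nemirovski, A., Onn, S. and Rothblum, U. G. (2010). *Accuracy certificates for computational problems with convex structure.* Math. Oper. Res. **35** 52–78.

[16] Pitt, M. K. and Shephard, N. (1999). *Filtering via simulation: auxiliary particle filters.* J. Amer. Statist. Assoc. **94** 590–599.

[17] Varadarajan, K. and Xiao, X. (2012). *A near-linear algorithm for projective clustering integer points.* Proceedings of SODA.

[18] Zuckerman, D. (2007). *Linear degree extractors and the inapproximability of Max Clique and Chromatic Number.* Theory Comput. **3** 103–128.
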